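# A Criterion for Non-Martingale Learning from Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian individuals choose in sequence between two actions, and see only how many predecessors chose each. There are finitely many ordered states. The chance of a given action is strictly increasing in the state, but may depend on the public belief in any continuous way. We prove that beliefs converge in probability to the truth if the action frequencies that would prevail under full information are strictly increasing in the state. If two of these frequencies are strictly reversed, beliefs have no limit in probability. Ties are left open. As an application, take the two-state, two-action herding model with finitely many preference types and a common atomless distribution of private beliefs. There, counts yield complete learning from every prior exactly when the ordered history does.

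## 1. INTRODUCTION

Suppose that individuals act one after another, each choosing between two alternatives. How likely a choice is depends on an unknown state, and also on what the record of earlier choices suggests about that state. In the models of Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992), the record lists the choices in order. Public beliefs are then a martingale, so they converge, and they can only converge to a point where choices are uninformative. This argument is indifferent to why people act as they do, and Smith and Sørensen (2000) use it to handle noise and conflicting preferences.

Smith and Sørensen (1994) asked what happens when the record is only a count. Information is then lost as well as gained, and the martingale disappears. They solved one example, and called for a general theory of such learning. Later work on incomplete records has mostly relied on imitation: an individual can copy a predecessor, and so does at least as well.[^1] This gives learning in probability from counts when preferences are common and private beliefs unbounded. But imitation need not help if tastes differ (Lobel and Sadler (2016)), and it does not apply if the record counts outcomes, such as favorable reviews.

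The closest result for such environments is due to Acemoglu, Makhdoumi, Malekian and Ozdaglar (2022). They obtain learning from summaries of reviews under *strict separation*. For a binary record, this says that a good review is more likely in the high state at *any* belief than in the low state at *any other* belief. The law of large numbers then identifies the state, however beliefs evolve. They also show that learning can fail without separation.

This paper dispenses with separation. We consider two actions and finitely many states. The chance of action 1 is continuous in the public belief, and strictly increasing in the state at each fixed belief. Let $v_\theta$ be this chance when the state is $\theta$ and is known to be $\theta$. We prove:

- If $v_1<\cdots<v_K$, public beliefs converge in probability to the truth (Proposition 1).
- If $v_i>v_j$ for some $i<j$, they do not converge in probability at all (Proposition 2).

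Ties apart, these $K$ numbers settle the matter, and nothing further about behavior under uncertainty is relevant. The second statement is elementary. The first is our main result.

To see what it must overcome, take two equally likely states, and let $\mu$ be the public belief in the high one. Let action 1 have chance $g(\mu)+0.05$ in the high state and $g(\mu)-0.05$ in the low state, where $g$ linearly interpolates
$$g(0)=0.2,\qquad g(1/4)=0.6,\qquad g(3/4)=0.4,\qquad g(1)=0.8 .$$
Imagine that high counts led to belief $3/4$, and low counts to belief $1/4$. The frequency of action 1 would be pulled towards $1/2$ from both sides. With those beliefs correctly calibrated, its mean would be exactly $1/2$ in both states. This looks like a stable trap, and yet Proposition 1 says that individuals who see the exact count escape it.

Nor can one assume that beliefs rise with the count, as Callander and Hörner (2009) show that they need not. We therefore study the curve traced out by the distribution functions of the count in high and low states. Wherever this curve stops improving, it must develop ever steeper pieces. On a steep enough piece, individuals almost know the state, and so the count advances at its full-information rate.

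[^1]: See Banerjee and Fudenberg (2004), Smith and Sørensen (2008), Acemoglu, Dahleh, Lobel and Ozdaglar (2011), Monzón and Rapp (2014), and Zhao (2026).

## 2. THE MODEL

### 2.1 Responses and Public Beliefs

A state $\theta\in\{1,\dots,K\}$, with $K\ge2$, is drawn from a prior with full support. Individuals $n=1,2,\dots$ each take action 0 or 1. Let $S_n$ be the number of the first $n$ who take action 1, with $S_0=0$. The *public belief* $\mu_n$ is the conditional distribution of $\theta$ given $S_n$.

Given $\theta$ and all earlier actions, individual $n+1$ takes action 1 with chance $q^\theta(\mu_n)$. The *responses* $q^\theta$ summarize private signals, tastes, errors and selection effects. We assume:

**(C)** Each $q^\theta$ is a continuous map from the simplex of beliefs to $[0,1]$.

**(M)** $q^i(\mu)<q^j(\mu)$ whenever $i<j$ and $\mu(i),\mu(j)>0$.

Let $v_\theta$ be the value of $q^\theta$ at the point mass on $\theta$. *Learning is complete* if the weight $\mu_n(\theta)$ on the true state tends to 1 in probability. Were the order observed, the usual martingale argument would give complete learning, since by (M) actions are uninformative only at point masses.

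The joint probabilities $\pi_t^\theta(k)=\Pr(\theta,S_t=k)$ obey
$$\pi^\theta_{t+1}(k)=[1-q_t^\theta(k)]\,\pi_t^\theta(k)+q_t^\theta(k-1)\,\pi_t^\theta(k-1),\tag{1}$$
where $q_t^\theta(k)$ is $q^\theta$ evaluated at the belief proportional to $(\pi_t^1(k),\dots,\pi_t^K(k))$. The right side is continuous in the masses, even where they vanish.

A *flow* is any nonnegative solution of (1) with finite total mass, defined for all $k\in\mathbb Z$ and for $t$ in an interval of integers. We call $(t,k)$ a *cell*, with *date* $t$ and *position* $k$.

We shall use one symmetry. Reversing the order of the states and exchanging the two actions preserves (C) and (M). It replaces $k$ by $t-k$, and $v_\theta$ by $1-v_{K+1-\theta}$. So each result about high states has a *mirror image* about low states.

### 2.2 The Dynamics of Cumulative Probabilities

Fix a flow and some $j\in\{2,\dots,K\}$. Call the states $\theta\ge j$ *high*, and the others *low*. In a given cell, let $w$ and $u$ be the total masses of the high and low states, and let $q^H$ and $q^L$ be their mass-weighted average responses. Set $q^H=q^L$ if $w$ or $u$ vanishes. Then $q^H\ge q^L$ by (M).

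Let $A_t(k)$ and $B_t(k)$ be the high and low masses at positions up to $k$. The point $P_t(k)=(A_t(k),B_t(k))$ is a *node*. Summing (1) gives
$$P_{t+1}(k)=P_t(k-1)+\big((1-q^H)w,\,(1-q^L)u\big)=P_t(k)-\big(q^Hw,\,q^Lu\big),\tag{2}$$
where $w,u,q^H,q^L$ refer to the cell $(t,k)$. We call $P_t(k-1)$ and $P_t(k)$ the lower and upper *parents* of $P_{t+1}(k)$. We also admit the limiting nodes $k=\pm\infty$, each of which is its own parent. The set of nodes at each date is then compact.

For a slope $\rho>0$, define $D_\rho(A,B)=A-\rho B$. Call a pair of slopes $\rho_0<\rho_1$ *narrow* if there is $\gamma\in(0,1]$ such that, in every cell of every flow,
$$\rho_0u<w<\rho_1u\quad\Longrightarrow\quad q^Hw-\rho_1q^Lu\ge\gamma w.\tag{3}$$
In any compact interval $J\subset(0,\infty)$, all sufficiently close pairs are narrow. Indeed, (C) and (M) give $\delta>0$ with $q^H-q^L\ge\delta$ whenever $w/u\in J$. Under the premise of (3),
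$$q^Hw-\rho_1q^Lu=(q^H-q^L)w-q^L(\rho_1u-w)\ge[\delta-(\rho_1/\rho_0-1)]\,w .$$

**Lemma 1 (Two Slopes)** *(a) For every $\rho>0$, the value of $D_\rho$ at a node is at most the larger of its values at the parents.*

*(b) Let $\rho_0<\rho_1$ be narrow, and put $x=D_{\rho_0}$, $y=D_{\rho_1}$. Suppose that a node $P$ has $x(P)\ge a$, and that each of its parents with $x\ge a$ has $y\le b$. Then either both parents have $y\le b$, or*
$$y(P)\le b-\gamma\,[x(P)-a].$$
*In either case, $y(P)\le b$.*

*Proof:* Let $P^-$ and $P^+$ be the lower and upper parents. By (2), $P$ has the same first coordinate as $q^HP^-+(1-q^H)P^+$, and a weakly larger second coordinate. This proves (a).

For (b), part (a) shows that one parent has $x\ge a$, and hence $y\le b$. Suppose that the other has $y>b$, and hence $x<a$. Since $x-y=(\rho_1-\rho_0)B$, the former is $P^+$. Thus $x$ rises and $y$ falls from $P^-$ to $P^+$, which means that $\rho_0u<w<\rho_1u$. By (2) and (3), $y(P)\le b-\gamma w$. Finally, $w\ge x(P)-x(P^-)\ge x(P)-a$. The last assertion follows using (a). $\diamond$

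### 2.3 The Speed of a Contact

The count distinguishes high from low states well when every node has $A$ near zero or $B$ near its maximum. We now describe a place where progress in that direction has stalled. For a point $Q$ and $r>0$, define the quadrant
$$\mathcal U(Q,r)=\{A\ge A(Q)-r,\ B\le B(Q)+r\}.$$
A node $Q$ at date $t$ is a *$(\rho,r,\eta)$-contact on $[s,t]$* if $A(Q)>r$, and if every node in $\mathcal U(Q,r)$ at a date in $(s,t]$ has both parents in the half-plane
$$D_\rho\le D_\rho(Q)+\eta r .$$
Distances in the plane are measured in the maximum norm.

**Lemma 2 (Persistence)** *For each $\rho$ there is $C_\rho\ge2$ with the following property. If $Q$ is a $(\rho,r,\eta)$-contact on $[s,t]$ and $C_\rho\eta\le1$, then at every date in $[s,t]$ some node lies within $C_\rho\eta r$ of $Q$.*

*Proof:* Take a narrow pair with midpoint $\rho$, so that $D_\rho=(x+y)/2$. For a suitable $C_\rho$, the triangle
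$$\{x\ge x(Q),\ y\ge y(Q),\ D_\rho\le D_\rho(Q)+\eta r\}$$
lies within $C_\rho\eta r$ of $Q$, and hence in $\mathcal U(Q,r)$. Suppose that it contains a node at a date in $(s,t]$. By Lemma 1(b), some parent has $x\ge x(Q)$ and $y\ge y(Q)$. By the definition of a contact, that parent is in the triangle. Now induct backwards from $Q$. $\diamond$

Let $W$ be the total high mass. For a *rank* $z\in(0,W)$, define its position
$$X_t(z)=\min\{k:A_t(k)\ge z\}.$$
The ranks in a cell form an interval of length $w$. By (2), the top fraction $q^H$ of them advance by one position at the next date, and the others stay put. So $X_t(z)$ is nondecreasing in both arguments.

Let $\nu_t$ be the measure on ranks whose density, in each cell, is the share of $w$ that belongs to states $\theta>j$. It vanishes when $j=K$, and so can be ignored if there are two states.

The next result is the core of the paper. Its proof is in the Appendix.

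**Lemma 3 (Speed)** *For every $\rho>0$ and $c\in(0,v_j)$, there are $\eta\in(0,1)$ and $C<\infty$ with the following property. Let $Q$ be a $(\rho,r,\eta)$-contact on $[s,t]$ in any flow. Put $z_-=A(Q)-r$ and $z_+=A(Q)-\eta r$. Then*
$$X_t(z_+)-X_s(z_-)\ \ge\ c\,(t-s)-C(1+N),\tag{4}$$
*where $N$ is the number of dates $\tau\in[s,t)$ with $\nu_\tau[z_-,z_+]>\eta r$.*

For large $\rho$ the reason is simple. The ranks just below $Q$ lie in cells with little low mass, so the belief there is close to the point mass on $j$ unless $\nu_\tau$ is large. For smaller $\rho$, Lemma 1(b) prevents the curve of nodes from being both straight and motionless. It must be jagged, and the steeper sides of its teeth end in contacts of slightly larger slope. The proof is an induction on the slope.

## 3. CONVERGENCE

Throughout this section, assume that $v_1<\cdots<v_K$.

The remaining danger is that large high and low masses might fall into the same cell and erase earlier progress. To rule this out we borrow a standard device from the study of parabolic equations. We take limits of translates of the solution, and analyze the resulting solutions with an infinite past.

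We shall twice use the following observation. If $0\le g_*<c'$, then there are $\lambda\in(0,1)$ and $\varepsilon>0$ such that
$$g_*+\varepsilon<\lambda c'\qquad\text{and}\qquad\frac{g_*+\varepsilon-(1-\lambda)c'}{\lambda}<g_*-\varepsilon.\tag{5}$$
Indeed, for any $\lambda\in(g_*/c',1)$, both inequalities are strict at $\varepsilon=0$.

**Lemma 4 (The Distant Past)** *Consider a flow defined for all $t\le0$. For every $j\ge2$ and $c<v_j$, the mass of states $\theta\ge j$ at positions $k>ct$ vanishes as $t\to-\infty$.*

*Proof:* We use downward induction on $j$, and may assume that $W>0$. The function
$$g(z)=\liminf_{t\to-\infty}X_t(z)/t\in[0,1]$$
is nonincreasing. Let $g_*$ be its limit as $z\uparrow W$. It suffices to prove that $g_*\ge v_j$.

Suppose not. Choose $c'\in(g_*,v_j)$, and then $\lambda,\varepsilon$ as in (5). Choose $r<W/2$ with $g(W-2r)<g_*+\varepsilon$. Choose $\rho>0$ so that $\rho$ times the total low mass is at most $r$. Let $\eta,C$ be given by Lemma 3 for $(\rho,c')$.

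The maximum of $D_\rho$ over the nodes at date $t$ lies in $[W-r,W]$. It is nonincreasing in $t$ by Lemma 1(a), and so converges as $t\to-\infty$. Hence, for all early enough $t$, a maximizing node is a $(\rho,r,\eta)$-contact on every interval $[s,t]$. For this contact, $z_-\ge W-2r$ and $z_+\le W-\eta r$.

Let $s\to-\infty$ through dates with $X_s(W-2r)\ge(g_*+\varepsilon)s$, and put $t=\lfloor\lambda s\rfloor$. At each date $\tau\in[s,t]$, the ranks in $[z_-,z_+]$ have positions at least $(g_*+\varepsilon)s>c'\tau$. The mass of states $\theta>j$ at such positions vanishes by the inductive hypothesis, or is zero if $j=K$. So eventually $N=0$, and (4) yields
$$X_t(W-\eta r)\ge(g_*+\varepsilon)s+c'(t-s)-C .$$
Divide by $t<0$ and use (5). This gives $g(W-\eta r)<g_*$, a contradiction. $\diamond$

Lemma 4 and its mirror image say that in the distant past, the high mass lay to the left of the low mass:
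$$P_t(\lfloor ct\rfloor)\to(W,0)\quad\text{as }t\to-\infty,\qquad\text{for }v_{j-1}<c<v_j.\tag{6}$$

Return now to the flow generated by the model. For a given $j$, let $\mathcal S$ be the compact set of all limit points of nodes as the date tends to $+\infty$.

**Lemma 5 (No Net Loss)** *Suppose that $t_n\to\infty$, $P_{t_n}(k_n-1)\to P^-$ and $P_{t_n}(k_n)\to P^+$. Then some point of $\mathcal S$ has $A\ge A(P^+)$ and $B\le B(P^-)$.*

*Proof:* We may assume that each $k_n$ is finite. Pass to a subsequence along which $\pi^\theta_{t_n+t}(k_n+k)$ converges for all $\theta$, all $t\le0$ and all $k$. The limit satisfies (1) by continuity, and has finite mass by Fatou's lemma. It is therefore a flow. Denote its nodes by $\hat P_t(k)$ and its high mass by $\hat W$.

By (2), the difference of two finite nodes is a finite sum of continuous functions of cell masses. Hence
$$P_{t_n+t}(k_n+k)\to P^+-\hat P_0(0)+\hat P_t(k),$$
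and each of these limits lies in $\mathcal S$. By (6), $\mathcal S$ also contains
$$P^+-\hat P_0(0)+(\hat W,0)=P^--\hat P_0(-1)+(\hat W,0).$$
The left side has first coordinate at least $A(P^+)$. The right side has second coordinate at most $B(P^-)$. $\diamond$

**Lemma 6 (No Lagging)** *For every $j\ge2$ and $c<v_j$, we have $\Pr(\theta\ge j,\ S_t\le ct)\to0$.*

*Proof:* We again use downward induction on $j$. We may take $c>0$. Put $b=\limsup_tB_t(\lfloor ct\rfloor)$.

STEP 1: Every point of $\mathcal S$ with $B<b$ has $A=0$.

Otherwise $A(b-B)$ has a positive maximum over $\mathcal S$, at some $Q^*=(A^*,B^*)$. Let $\rho=A^*/(b-B^*)$. Maximality implies that $\mathcal S\cap\mathcal U(Q^*,2r)$ lies within $O(r)$ of $Q^*$ as $r\to0$. It also implies that on this set,
$$(b-B^*)\,[D_\rho-D_\rho(Q^*)]\le(A-A^*)(B-B^*)=O(r^2).\tag{7}$$

Fix any $\eta\in(0,1)$, and then any sufficiently small $r$. We claim that after some date $s_0$, every node in $\mathcal U(Q^*,2r)$ has both parents in the half-plane $D_\rho\le D_\rho(Q^*)+\eta r/2$. If not, take limits of offending parents. The point supplied by Lemma 5 lies in $\mathcal S\cap\mathcal U(Q^*,2r)$ and has $D_\rho\ge D_\rho(Q^*)+\eta r/2$, contrary to (7).

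It follows that any node close enough to $Q^*$, at any date $t\ge s_0$, is a $(\rho,r,\eta)$-contact on $[s_0,t]$. Such nodes occur at arbitrarily late dates. Apply Lemma 2 with $\eta=1/C_\rho$, and let $r\to0$. We obtain nodes $Q_t$, one for *every* date, with $Q_t\to Q^*$.

Now let $g(z)=\liminf_{t\to\infty}X_t(z)/t$, which is nondecreasing, and let $g_*$ be its limit as $z\uparrow A^*$. As $B^*<b$, the node $Q_t$ has position below $ct$ infinitely often. So $g_*\le c$.

Choose $c'\in(c,v_j)$, and then $\lambda,\varepsilon$ as in (5). Let $\eta,C$ be given by Lemma 3 for $(\rho,c')$. Take $r$ small enough for the claim above, and such that $g(A^*-2r)>g_*-\varepsilon$.

Let $t\to\infty$ through dates with $X_t(A^*-\eta r/2)\le(g_*+\varepsilon)t$, and put $s=\lceil\lambda t\rceil$. Eventually $Q_t$ is a $(\rho,r,\eta)$-contact on $[s,t]$, with $z_-\ge A^*-2r$ and $z_+\le A^*-\eta r/2$. At each date $\tau\in[s,t]$, the ranks up to $z_+$ have positions at most $(g_*+\varepsilon)t\le c'\tau$. By the inductive hypothesis, eventually $N=0$. Thus (4) yields
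$$X_s(A^*-2r)\le(g_*+\varepsilon)t-c'(t-s)+C .$$
Divide by $s$ and use (5). This gives $g(A^*-2r)<g_*-\varepsilon$, a contradiction.

STEP 2: In state $j$, lagging counts reveal the state.

Fix a rank $z\in(0,W)$. The cells at positions below $X_t(z)$ hold high mass less than $z$. Lemma 5 and Step 1 imply that
$$\liminf_tB_t(X_t(z)-1)\ge b.$$
So the low mass in the cells with $X_t(z)\le k\le ct$ tends to zero. As $z$ is arbitrary, the sum of $\min(w,u)$ over the cells with $k\le ct$ tends to zero.

In any cell, $\pi^j[1-\mu(j)]\le\min(w,u)+\sum_{\theta>j}\pi^\theta$. Together with the inductive hypothesis, this gives
$$E\big[(1-\mu_t(j))\,\mathbf 1\{S_t\le ct\}\mid\theta=j\big]\to0.$$
Since $c<v_j$, continuity implies that $\Pr(S_t\le ct,\ q^j(\mu_t)<c\mid\theta=j)\to0$.

STEP 3: Lagging counts catch up.

Let $Z_t=\max(ct-S_t,0)\le t$. In state $j$,
$$EZ_{t+1}^2\le EZ_t^2+2E\big[Z_t\,(c-q^j(\mu_t))\big]+1\le EZ_t^2+o(t),$$
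by Step 2. Hence $Z_t/t\to0$ in probability in state $j$. As $c<v_j$ was arbitrary, and the states above $j$ are covered by the inductive hypothesis, the lemma follows. $\diamond$

The main result is now immediate.

**Proposition 1 (Complete Learning)** *Assume (C), (M) and $v_1<\cdots<v_K$. Then for every prior with full support, $\mu_n(\theta)\to1$ and $S_n/n\to v_\theta$ in probability.*

*Proof:* Choose thresholds $c_j\in(v_{j-1},v_j)$ for $j=2,\dots,K$. By Lemma 6 and its mirror image, the events $\{S_n>c_jn\}$ and $\{\theta\ge j\}$ differ by a set of vanishing probability. So some function of $S_n$ equals $\theta$ with probability tending to 1, and therefore $E\max_i\mu_n(i)\to1$. Consequently
$$E\mu_n(\theta)=E\sum_i\mu_n(i)^2\to1.$$
By (C), $q^\theta(\mu_n)\to v_\theta$ in mean. Finally, $S_n-\sum_{t<n}q^\theta(\mu_t)$ has mean zero and variance at most $n$. $\diamond$

## 4. WHEN DOES ORDER MATTER?

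**1. REVERSED FREQUENCIES.**

The ordering of the $v_\theta$ cannot be dropped. The next result is in the spirit of the negative findings of Acemoglu et al. (2022).

**Proposition 2 (No Convergence)** *Assume (C), (M) and $v_i>v_j$ for some $i<j$. For every prior with full support,*
$$\inf_{n\ge1}\frac1n\sum_{t<n}E[1-\mu_t(\theta)]>0,$$
*and $\mu_n$ does not converge in probability to any random belief.*

*Proof:* The proof of Lemma 1(a) applies to the two states $i$ and $j$ alone. Starting from date 0, it shows that $\Pr(S_n\le k\mid j)\le\Pr(S_n\le k\mid i)$ for all $n,k$. Comparing means,
$$\sum_{t<n}\Big(E[q^j(\mu_t)\mid j]-E[q^i(\mu_t)\mid i]\Big)\ge0.$$
By (C), there is $L>0$ with $|q^\theta(\mu)-v_\theta|\le(v_i-v_j)/4+L[1-\mu(\theta)]$ for all $\theta$ and $\mu$. So the average over $t<n$ of $E[1-\mu_t(i)\mid i]+E[1-\mu_t(j)\mid j]$ is at least $(v_i-v_j)/(2L)$. This proves the first claim.

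Suppose that $\mu_n\to\mu_\infty$ in probability. Then $(\mu_n,S_n/n)\to(\mu_\infty,q^\theta(\mu_\infty))$ in probability. Also $\mu_\infty(\theta)>0$ almost surely, since $\Pr(\mu_n(\theta)\le\varepsilon)\le K\varepsilon$. By (M), the limiting pair determines $\theta$.

The indicator of each state can thus be approximated in mean by bounded continuous functions of the limiting pair. For large $n$, it can then be approximated by functions of $S_n$. Learning would be complete, contradicting the first claim. $\diamond$

**2. HERDING WITH SEVERAL TYPES.**

Consider the model of Smith and Sørensen (2000), with two states $L,H$ and two actions. There are finitely many privately known types, drawn independently across individuals, and independently of the state and the signals. Each type either always takes the same action, or strictly prefers one action in state $H$ and the other in state $L$. Types may disagree about which action suits which state. Private signals are conditionally independent. Here we do not assume (M).

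**Proposition 3 (Order Is Irrelevant)** *Suppose that all types draw their private beliefs from the same state-dependent atomless distributions on $(0,1)$. Then learning from counts is complete for every interior prior if and only if learning from the ordered history is.*

*Proof:* Let $\ell$ be the public log odds of $H$, and let $G^\theta$ be the distribution function of the private log likelihood ratio in favor of $H$. Each responsive type $i$ has a threshold $\tau_i$ for its posterior log odds. Thus
$$q^\theta=\text{constant}+\sum_im_i\,[1-G^\theta(\tau_i-\ell)],$$
where $m_i$ is the share of type $i$, with a minus sign if that type prefers action 1 in state $L$. So (C) holds, and $v_H-v_L=\sum_im_i$.

If the two responses coincide at some interior belief, take it as the prior. The public belief then never moves, under either form of observation.

Otherwise, label the actions so that (M) holds. Ordered learning is then complete. The function $\Delta=G^L-G^H$ is nonnegative and vanishes at $\pm\infty$. Therefore, as $R\to\infty$,
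$$\int_{-R}^R(q^H-q^L)\,d\ell=\sum_im_i\int_{-R}^R\Delta(\tau_i-\ell)\,d\ell=(v_H-v_L)\int_{-R}^R\Delta+o(1).$$
The left side is positive and increasing in $R$. Hence $v_H>v_L$, and Proposition 1 applies. $\diamond$

The common signal distribution is essential. Let a share $1-\alpha$ prefer action 1 in state $H$, and give them the private belief densities $2p$ and $2(1-p)$ in states $H$ and $L$, as in Smith and Sørensen (1994). Let the rest prefer action 1 in state $L$, with densities $12p^2(1-p)$ and $12p(1-p)^2$. Let both types be indifferent at posterior $1/2$. At public belief $\mu$,
$$q^H-q^L=2\mu(1-\mu)\,[\,1-\alpha-3\alpha\mu(1-\mu)\,],\qquad v_H=1-\alpha,\qquad v_L=\alpha .$$
For $1/2<\alpha<4/7$, condition (M) holds but $v_H<v_L$. The ordered history reveals the state, while beliefs based on counts have no limit in probability.

**3. ALMOST SURE CONVERGENCE.**

Proposition 1 can be strengthened under a further condition, which strict separation implies.

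**Proposition 4 (Almost Sure Learning)** *Under the assumptions of Proposition 1, suppose that no response $q^i$ with $i\ne j$ ever takes the value $v_j$. Then $\mu_n(j)\to1$ almost surely in state $j$.*

*Proof:* For some $\varepsilon>0$, the range of each such $q^i$ is an interval at distance more than $2\varepsilon$ from $v_j$. Let $F_n=\{|S_n/n-v_j|\le\varepsilon\}$. By Azuma's inequality, $\Pr(F_n,\theta\ne j)$ decays exponentially. Moreover,
$$\Pr(F_n,\ \mu_n(j)\le1-1/n)\le n\Pr(F_n,\ \theta\ne j).$$
By the Borel–Cantelli lemma, almost surely for all large $n$, the event $F_n$ implies $\mu_n(j)>1-1/n$, and hence $|q^j(\mu_n)-v_j|\le\varepsilon/3$.

In state $j$, almost surely $|S_n-\sum_{t<n}q^j(\mu_t)|\le\varepsilon n/3$ for all large $n$. By Proposition 1, almost surely $|S_n/n-v_j|\le\varepsilon/3$ at arbitrarily late dates. Starting from a late enough such date, induction shows that $F_n$ holds forever. $\diamond$

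We do not know whether this further condition can be dropped. Ties among the $v_\theta$, and records with more than two actions, also lie outside our results.

## A. OMITTED PROOF OF LEMMA 3

Call $(\rho,c)$ *valid* if the conclusion of Lemma 3 holds for some $\eta$ and $C$. We prove two statements.

1. For each $c\in(0,v_j)$, the pair $(\rho,c)$ is valid for all large $\rho$.
2. If $\rho_0<\rho_1$ is narrow with midpoint $\rho$, and $(\rho_1,c_1)$ is valid with $c_1<v_j$, then $(\rho,c)$ is valid for every $c\in(0,c_1)$.

These suffice. Given $(\rho,c)$, start from a valid pair $(\bar\rho,\bar c)$ with $\bar\rho>\rho$ and $\bar c\in(c,v_j)$. All sufficiently close pairs in $[\rho/2,2\bar\rho]$ are narrow. So finitely many equal steps lead from $\bar\rho$ down to $\rho$, and we may divide the loss $\bar c-c$ among them.

In both cases we translate and rescale the plane, together with the ranks and the measures $\nu_\tau$, so that $Q$ is the origin and $r=1$. Then $z_-=-1$ and $z_+=-\eta$. Write $\mathcal U=\mathcal U(0,1)$. At dates in $(s,t]$, the parents of any node in $\mathcal U$ satisfy $D_\rho\le\eta$. By Lemma 1(a), so does the node itself.

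**CASE 1: LARGE SLOPES.**

Fix $c_*\in(c,v_j)$. By (C), there is $\rho_*$ such that $q^H\ge c_*$ in every nonempty cell with
$$u\le w/\rho_*\qquad\text{and}\qquad\sum_{\theta>j}\pi^\theta\le w/\rho_*.\tag{8}$$
Put $\varepsilon=C_\rho\eta$, and take $\eta$ so small that $\varepsilon<1/2$. Consider a date $\tau\in(s,t)$ that is not counted in $N$. Lemma 2 gives a node $Q_\tau$ within $\varepsilon$ of the origin. The ranks in $I=(-1,A(Q_\tau)]$ fill whole cells, except that they may fill only the top part of the lowest one. Let $k$ be the position of that lowest cell.

We define a point $\tilde P$ as follows.

- If $A_{\tau+1}(k)<-1$, then all ranks of $I$ in this cell advance. Set $\tilde P=P_\tau(k)$, which lies in $\mathcal U$.
- Otherwise $P_{\tau+1}(k)\in\mathcal U$. Let $\tilde P$ be the point with $A=-1$ on the segment joining its parents.

In either case $A(\tilde P)\ge-1$ and $D_\rho(\tilde P)\le\eta$. Hence $B(Q_\tau)-B(\tilde P)\le\varepsilon+2/\rho$.

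Consider the ranks in $(A(\tilde P),A(Q_\tau)]$. Those in cells violating the first part of (8) have measure at most $\rho_*(\varepsilon+2/\rho)$. Those in cells violating the second part have measure at most $\rho_*\eta+2\varepsilon$. This is because $\nu_\tau[-1,-\eta]\le\eta$, while the part of $I$ above $-\eta$ has length at most $2\varepsilon$.

In every other cell, at least a fraction $c_*$ of the ranks in $I$ advance, since it is the top ranks of a cell that do so. Therefore the advancing ranks in $[-1,-\eta]$ have measure at least
$$c_*-5\varepsilon-2\rho_*(\varepsilon+1/\rho).$$
This exceeds $c$ if $\rho$ is large and $\eta$ is then chosen small. Summing over $\tau$,
$$X_t(-\eta)-X_s(-1)\ge\int_{-1}^{-\eta}[X_t(z)-X_s(z)]\,dz\ge c\,(t-s-1-N).$$
This is (4). $\bullet$

**CASE 2: LOWERING THE SLOPE.**

Let $\eta_1,C_1$ be the constants for $(\rho_1,c_1)$, and let $x,y,\gamma$ be as in Lemma 1. Define
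$$\Lambda=\frac{\rho_1}{\rho_1-\rho_0},\qquad\kappa=\frac{\gamma}{4(1+\rho_1)},\qquad\beta=\eta_1\kappa .$$
Then $D_\rho=(x+y)/2$ and $A=\Lambda x-(\Lambda-1)y$. Below, $m$ is a large integer to be chosen last. Constants in $O(\cdot)$ depend only on $\rho_0,\rho_1,\gamma,\eta_1,C_1$.

STEP 1: Choosing an interval of ranks with few nodes.

For $d>0$, let $I(d)=[-5\Lambda d,-\beta d/2)$. Fix $d_1>\cdots>d_m>0$ so that the intervals $I(d_i)$ are disjoint. Take $d_1$ so small that $5\Lambda d_1\le1$, and that the set $\{|x|,|y|\le3d_1\}$ lies within $1/4$ of the origin. Set
$$\eta=\frac{\beta d_m}{4\Lambda\sqrt m}.$$
Each $I(d_i)$ is then contained in $[-1,-\eta)$.

Put $T=t-s$. We may assume that $T\ge1$ and $X_t(-\eta)-X_s(-1)\le T$, since otherwise (4) is clear. At each date $\tau\in[s,t]$, the number of positions $k$ with $A_\tau(k)\in[-1,-\eta)$ is then $X_\tau(-\eta)-X_\tau(-1)\le T$. So for some $d\in\{d_1,\dots,d_m\}$, the number $n_\tau$ of positions with $A_\tau(k)\in I(d)$ satisfies
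$$\sum_{\tau=s}^tn_\tau\le2T^2/m.\tag{9}$$

STEP 2: A family of moving ranks.

For $a\in[-2d,-d]$, define
$$b_\tau(a)=\max\{y(P):P\text{ is a node at date }\tau,\ x(P)\ge a,\ D_\rho(P)\le\eta\}.$$
The node $Q$ shows that $b_t\ge0$. If $b_\tau\ge0$, then a maximizing node $R_\tau$ has $a\le x\le2\eta$ and $0\le y\le3d$. It is thus within $1/4$ of the origin, and lies in $\mathcal U$.

When $\tau>s$, the parents of $R_\tau$ have $D_\rho\le\eta$, and one of them has $x\ge a$ by Lemma 1(a). So $b_{\tau-1}$ is well defined, and Lemma 1(b) gives $b_{\tau-1}\ge b_\tau$. By induction,
$$0\le b_t\le b_{t-1}\le\cdots\le b_s\le3d.\tag{10}$$

Define the rank
$$z_\tau(a)=\Lambda a-(\Lambda-1)b_\tau(a)\in[-5\Lambda d,-\Lambda d]\subset I(d).$$
It is nondecreasing in $\tau$. Since $b_\tau(a)$ is nonincreasing in $a$, we also have
$$z_\tau(a')-z_\tau(a)\ge a'-a\qquad\text{for }a'>a.\tag{11}$$
Finally, put $\sigma_\tau=x(R_\tau)-a\in[0,3d]$. Then
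$$A(R_\tau)=z_\tau+\Lambda\sigma_\tau,\qquad A(R_\tau)-\beta\sigma_\tau\le\Lambda a+(\Lambda-\beta)(2\eta-a)<-\beta d/2.\tag{12}$$

STEP 3: Choosing $a$.

Let the measure $\chi_\tau$ place unit mass at $A_\tau(k)$ for each position $k$ with $A_\tau(k)\in I(d)$, and one more unit at $-\beta d/2$. Put $M=T/(d\sqrt m)$. Call the date $\tau$ *good* for $a$ if, for all $h\ge0$,
$$\chi_\tau[z_\tau,z_\tau+h]\le Mh\qquad\text{and}\qquad\nu_\tau\big([z_\tau,z_\tau+h]\cap I(d)\big)\le\frac{\beta h}{2\Lambda}.\tag{13}$$
Otherwise call it *bad*.

We use the Hardy–Littlewood maximal inequality (Rudin (1987), Theorem 7.4) in the following form. If $\chi$ is a finite measure on $\mathbb R$ and $M'>0$, then the set of $z$ with $\chi[z,z+h]>M'h$ for some $h\ge0$ has Lebesgue measure at most $6\chi(\mathbb R)/M'$.

By (11), taking preimages under $a\mapsto z_\tau(a)$ does not increase Lebesgue measure. So if $\tau<t$ is not counted in $N$, the set of $a$ for which $\tau$ is bad has measure $O((n_\tau+1)/M+\eta)$. Average over $a\in[-2d,-d]$, and use (9) and $\eta\le d/\sqrt m$. We find an $a$ for which the number of bad dates in $[s,t]$ is
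$$N'\le N+O\big(T/\sqrt m+\sqrt m\big).\tag{14}$$
Fix this $a$. Let $\xi_\tau=X_\tau(z_\tau)$, which is nondecreasing in $\tau$.

STEP 4: A good date ends a stretch of fast motion.

Let $\tau$ be good, and write $R=R_\tau$ and $\sigma=\sigma_\tau$. The interval $[z_\tau,A(R)]$ carries at least one unit of $\chi_\tau$, either at $A(R)$ or at $-\beta d/2$. So (12) and (13) give
$$1\le M\Lambda\sigma.\tag{15}$$
In particular $\sigma>0$. Put $b=b_\tau+\beta\sigma$, and let $\tau'\in[s,\tau]$ be the earliest date with $b_{\tau'}\le b$.

We claim that $R$ is a $(\rho_1,\kappa\sigma,\eta_1)$-contact on $[\tau',\tau]$. First, $A(R)-\kappa\sigma\ge z_\tau\ge-1$, so this rank is positive in the original coordinates. Next, let $P\in\mathcal U(R,\kappa\sigma)\subset\mathcal U$ be a node at a date in $(\tau',\tau]$. Its parents have $D_\rho\le\eta$. By (10), any parent with $x\ge a$ therefore has $y\le b$. Moreover, the choice of $\kappa$ gives
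$$x(P)\ge a+3\sigma/4,\qquad y(P)\ge b_\tau-\gamma\sigma/4>b-\gamma\,[x(P)-a].$$
By Lemma 1(b), both parents have $y\le b=y(R)+\eta_1\kappa\sigma$. This proves the claim.

The interval of ranks attached to this contact is $[A(R)-\kappa\sigma,\,A(R)-\beta\sigma]$. By (12), it lies in $I(d)$ and above $z_\tau$. For $\tau''\in[\tau',\tau]$ we have $z_\tau-\Lambda\sigma\le z_{\tau''}\le z_\tau$, so it also lies in $[z_{\tau''},z_{\tau''}+2\Lambda\sigma]$. If $\tau''$ is good, its $\nu_{\tau''}$-measure is thus at most $\beta\sigma=\eta_1\kappa\sigma$.

Let $N''$ be the number of bad dates in $[\tau',\tau)$. The validity of $(\rho_1,c_1)$ now gives
$$X_\tau(A(R)-\beta\sigma)-X_{\tau'}(A(R)-\kappa\sigma)\ge c_1(\tau-\tau')-C_1(1+N'').$$
By (12) and (13), $X_\tau(A(R)-\beta\sigma)\le\xi_\tau+M\Lambda\sigma$. Also $X_{\tau'}(A(R)-\kappa\sigma)\ge\xi_{\tau'}$. Using (15), we conclude that
$$\xi_\tau-\xi_{\tau'}\ge c_1(\tau-\tau'+1)-(C_1+2)M\Lambda\sigma-C_1N''.\tag{16}$$

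STEP 5: Adding up.

Work backwards from date $t$. At a bad date, step back by one. At a good date $\tau$, record the block $[\tau',\tau]$ and continue from $\tau'-1$. Stop on reaching a date at most $s$. The blocks are disjoint, and cover all but at most $N'$ of the dates in $(s,t]$.

Each block with $\tau'>s$ has $b_{\tau'-1}-b_\tau>\beta\sigma$. By (10), the sum of $\sigma$ over all blocks is at most $3d/\beta+3d$. Sum (16) over the blocks, and use the monotonicity of $\xi$, the identity $Md=T/\sqrt m$, and (14):
$$X_t(-\eta)-X_s(-1)\ \ge\ \xi_t-\xi_s\ \ge\ c_1T-O\big(T/\sqrt m+\sqrt m+N\big).$$
Choose $m$ so large that the term $O(T/\sqrt m)$ is at most $(c_1-c)T$. This choice, and hence that of $\eta$, does not depend on the flow or the contact. We obtain (4). $\diamond$
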